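# Tight Approximation Thresholds for Dual-Stage Latency Optimization in Multi-Connectivity V2I Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A closed-loop Vehicle-to-Infrastructure (V2I) Digital Twin (DT) repeatedly solves two nonconvex problems of traffic splitting and power control. Stage I minimizes the worst model-exchange latency, and Stage II minimizes the total latency of several services under latency budgets. This paper determines how well polynomial-time controllers can solve them, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\gamma$ be the largest Signal-to-Noise Ratio (SNR) allowed by the per-link power limits. For Stage II, the best factor achievable on the objective and the budgets together is exactly $2+\max\{1,\ln(1+\gamma)\}$, at every $\gamma>0$. One convex program followed by channel inversion attains it, for any number of vehicles, base stations, and services. For Stage I with equal bandwidths, the best factor is $(1+o(1))\ln\gamma/\ln\ln\gamma$ as $\gamma\to\infty$, and the lower bound already holds under dual connectivity. The approximation thresholds of the two stages therefore differ by an unbounded factor.

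## I. Introduction

Multi-connectivity lets a vehicle in a 6G V2I network spread its traffic over several Micro Base Stations (MBSs). Its End-to-End (E2E) latency then depends on the Uplink (UL) split, the Downlink (DL) split, and the powers of all interfering vehicles. Cao *et al.* [1] identified two such control problems in each DT update cycle, one for model exchange and one for service delivery. They trained a single language-model-guided reinforcement learning architecture for both and evaluated it by simulation.

However, simulation leaves two questions open. First, how close to the optimum can any efficient controller be guaranteed to come? Second, does the common action structure of the two stages make them equally difficult?

### A. Related Work

Luo and Zhang [2] proved that multi-carrier power control is NP-hard, and Liu [3] settled the remaining two-carrier case. Liu and Dai [4] treated exclusive subcarrier assignment. These are the closest earlier results. They concern exact optimization, and they use freely chosen crosstalk gains or an exclusivity constraint. Neither is available here, because all vehicles on a band share one receiver. Vanishing duality gaps [2], [5] require many carriers per user. The approximation algorithms of Kesselheim [6] address link selection under metric path loss. We know of no earlier approximation threshold for parallel multiple-access channels with interference treated as noise, even for the max-min rate objective.

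Several of our tools are borrowed. Our sum-rate bound is closely related to the single-cell analysis of Inaltekin and Hanly [7]. The Stage-I rounding uses the slots of Shmoys and Tardos [8], the forest clustering of Bansal and Sviridenko [9], and a theorem of Harris and Srinivasan [10]. The lower bounds use a theorem of Guruswami and Lee [11], Feige's partition systems [12], and the small-fixing-set technique of Austrin, Guruswami, and Håstad [13].

### B. Motivation and Contributions

A matching algorithm and lower bound give a benchmark for every controller, whether designed or learned. Our contributions are the following.

- We determine the Stage-II threshold exactly at every SNR: it is $2+\max\{1,\ln(1+\gamma)\}$. Removing the latency budgets lowers it by at most 2.
- We show that the Stage-I threshold is $(1+o(1))\ln\gamma/\ln\ln\gamma$, whether vehicles have two links or arbitrarily many. For UL-only traffic and $\gamma\le e-1$, it is exactly 2.
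- The exact Stage-II formula allows link-specific power limits. If each vehicle has only a total power budget, as in [1], we show that the Stage-II threshold is exactly 3 for $\gamma\le e-1$ and is $(1+o(1))\ln\gamma$ at high SNR. The Stage-I asymptotics are unchanged.

Sec. II formulates the problems. Sec. III presents the algorithms, and Sec. IV the matching limits. Sec. V concludes. All proofs are in the Appendix.

## II. Dual-Stage Problem Formulation

### A. Transmission Model

We fix one round or block of the model in [1]. Vehicle $i$ is associated with at most $K$ MBSs. Each MBS $b$ has its own band and treats interference as noise. We use the received SNRs $y_{i,b}=P_{i,b}h_{i,b}/\sigma^2$ as power variables and call $g_{i,b}=P_i^{\max}h_{i,b}/\sigma^2$ the *gain* of a link. The power constraints are

$$0\le y_{i,b}\le\bar y_{i,b},\qquad \sum_b y_{i,b}/g_{i,b}\le1, \tag{1}$$

where the *mask* $\bar y_{i,b}\le g_{i,b}$ is a per-link power limit, as in [4]. An instance is *unmasked* if $\bar y=g$, as in [1]. It has *peak SNR* $\gamma$ if all $\bar y_{i,b}\le\gamma$. Throughout,

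$$s=\ln(1+\gamma),\qquad C=\max\{1,s\}.$$

The noise share, the link share, and the link rate in nats are

$$\theta_b=\frac1{1+\sum_jy_{j,b}},\qquad x_{i,b}=y_{i,b}\theta_b,\qquad r_{i,b}=\ln(1+\mathrm{SINR}_{i,b})=-\ln(1-x_{i,b}).$$

We repeatedly use

$$\theta_b+\sum_ix_{i,b}=1,\qquad x\le r\le\frac{x}{1-x},\qquad r\le\min\{y,s\}. \tag{2}$$

Service $q\in\{1,\dots,Q\}$ of vehicle $i$ has UL payload $U_{i,q}$ and DL payload $D_{i,q}$. With bandwidth $B_{i,b}$ and guaranteed backhaul rate $c_{i,b,q}$, its UL path speed is

$$u_{i,b,q}(r)=\Big(\frac1{B_{i,b}\,r_{i,b}}+\frac1{c_{i,b,q}}\Big)^{-1}.$$

The DL path speed $d_{i,b,q}$ is fixed by the DT. Given splitting distributions $\rho^{\rm UL}$ and $\rho^{\rm DL}$ over the associated MBSs, the E2E latency is

$$L_{i,q}=\max_b\Big(\frac{\rho^{\rm UL}_{i,b,q}U_{i,q}}{u_{i,b,q}(r)}+\frac{\rho^{\rm DL}_{i,b,q}D_{i,q}}{d_{i,b,q}}\Big),\qquad\text{with }0/0=0. \tag{3}$$

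### B. The Two Problems

**Problem 1 (Stage I).** With $Q=1$, minimize $\max_iL_i$ over the splits and the powers satisfying (1).

**Problem 2 (Stage II).** Minimize $\sum_{i,q}L_{i,q}$ over the splits and the powers satisfying (1), subject to $L_{i,q}\le L_q^{\max}$.

Even the feasibility of Problem 2 is NP-hard, as Theorem 3 shows. We therefore call an algorithm an *$\alpha$-approximation* for Problem 2 if, on every feasible instance, it obeys (1) and exceeds neither the optimal objective nor any budget by more than a factor $\alpha$.

Let $\alpha_1(\gamma)$ and $\alpha_2(\gamma)$ be the infima of the factors achievable for the two problems in randomized polynomial time at peak SNR $\gamma$. In defining $\alpha_1$, we require equal bandwidths on the links of each vehicle, $B_{i,b}=B_i$.

**Remark 1.** For brevity, the reductions use irrational constants and speeds $0$ and $\infty$. Replacing these by suitable positive rationals changes each gap by an arbitrarily small amount.

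## III. Unified Approximation Framework

### A. One Convex Program for Both Stages

Define $T^{\rm UL}_{i,q}(r)=U_{i,q}/\sum_bu_{i,b,q}(r)$ and $T^{\rm DL}_{i,q}=D_{i,q}/\sum_bd_{i,b,q}$.

**Lemma 1.** *Every split has $L_{i,q}\ge\max\{T^{\rm UL}_{i,q},T^{\rm DL}_{i,q}\}$. Splitting in proportion to the path speeds gives $L_{i,q}\le T^{\rm UL}_{i,q}+T^{\rm DL}_{i,q}$.*

**Lemma 2.** *Every power allocation satisfies $\sum_ir_{i,b}\le C$ at every MBS.*

*Proof:* See Appendix A.

**Algorithm 1: Rate Planning and Channel Inversion**

1. Minimize $\max_it_i$ for Problem 1, or $\sum_{i,q}t_{i,q}$ for Problem 2, over $(z,t)$. The vector $z$ must satisfy (1) in place of $y$, and
$$\sum_iz_{i,b}\le C,\qquad t_{i,q}\ge\max\{T^{\rm UL}_{i,q}(z),T^{\rm DL}_{i,q}\}. \tag{4}$$
For Problem 2, also require $t_{i,q}\le L_q^{\max}$.
2. Set each received SNR equal to the planned rate: $y_{i,b}=z_{i,b}$.
3. Split all traffic in proportion to the resulting path speeds.

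**Theorem 1.** *For every $\varepsilon>0$, Algorithm 1 gives a deterministic polynomial-time $(2+C+\varepsilon)$-approximation for both problems. For UL-only traffic, the factor is $1+C+\varepsilon$.*

*Proof:* See Appendix B.

### B. A Better Algorithm for Stage I

A vehicle received at an SNR slightly below $s$ obtains a rate of about $\ln s$, and it still leaves its MBS usable by others. We exploit this by serving each vehicle in one of two modes. A *heavy* vehicle uses such dominant links, and a *light* vehicle uses weak links.

Normalize $B_i=1$, ignore vehicles with $U_i=0$, and put $\ell=\ln s$. For a target latency $L$, let

$$a_i=U_i/L,\qquad N_i=\lceil(1-1/\ell)a_i/s\rceil.$$

Call a link *eligible* if $c_{i,b}\ge\ell^2$ and $\bar y_{i,b}\ge s$. The following linear system has light-mode variables $\lambda_i\in[0,1]$, light rates $z_{i,b}\ge0$, and variables $\phi_{i,b}\ge0$ on eligible links:

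$$\sum_b\phi_{i,b}=(1-\lambda_i)N_i,\qquad\sum_b\frac{s\,\phi_{i,b}}{g_{i,b}}\le1,\qquad\sum_i\phi_{i,b}\le1, \tag{5}$$

$$\sum_bz_{i,b}=\frac{\lambda_ia_i}{\ell},\quad z_{i,b}\le\lambda_i\min\{\ell^2,c_{i,b},\bar y_{i,b}\},\quad\sum_b\frac{z_{i,b}}{g_{i,b}}\le\lambda_i,\quad\sum_iz_{i,b}\le2\ell^2. \tag{6}$$

**Algorithm 2: Matching with Power Back-Off**

1. Find the smallest $L$, on a geometric grid of ratio $1+1/\ell$, for which (5)–(6) is feasible.
2. Round as in Appendix C. This makes each vehicle heavy or light and gives the heavy vehicles disjoint sets of MBSs.
3. A heavy vehicle sets $y_{i,b}=s/\ell^7$ on its MBSs. A light vehicle sets $y_{i,b}=z_{i,b}/(\lambda_i\ell^4)$.
4. Split all traffic in proportion to the path speeds.

**Theorem 2.** *For equal bandwidths and sufficiently large $\gamma$, Algorithm 2 runs in expected polynomial time and approximates Problem 1 within*
$$\Big(1+O\Big(\frac{\ln\ln s}{\ln s}\Big)\Big)\frac{s}{\ln s}.$$
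*The implied constant is absolute.*

*Proof:* See Appendix C.

## IV. Performance Limits

### A. Limits for Stage II

**Theorem 3.** *Fix $\gamma,\varepsilon>0$. It is NP-hard to distinguish feasible instances of Problem 2 from instances in which every allocation exceeds some budget by a factor of at least $2+C-\varepsilon$. For UL-only traffic, the same holds with $1+C-\varepsilon$. If $\gamma\le e-1$, the instances are unmasked.*

*Proof:* See Appendix D.

The proof forces three losses at once: $C$ from interference, 1 from power-limited vehicles, and 1 from UL and DL traffic sharing a path. It uses budgets, many services, and, at high SNR, masks. The logarithmic growth needs none of these.

**Theorem 4.** *The following hold for UL-only instances of Problem 2.*

*(a) Without budgets, approximating the objective within $s-\varepsilon$ is NP-hard whenever $s-\varepsilon\ge1$ and $\varepsilon>0$.*

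*(b) On unmasked instances, approximation within $(1-o(1))s$ is NP-hard as $\gamma\to\infty$.*

*(c) On unmasked instances with $K=3$, $Q=2$, and no budgets, approximation within $\kappa s$ is NP-hard for an absolute constant $\kappa>0$ and all large $\gamma$.*

*Proof:* See Appendix E.

### B. Limits for Stage I

**Theorem 5.** *The following hold for UL-only instances of Problem 1 with equal bandwidths.*

*(a) For every $\gamma>0$, approximation within any factor below $\max\{2,\alpha_0\}$ is NP-hard, where $\alpha_0>1$ solves $\alpha_0^{\alpha_0}=1+\gamma$.*

*(b) On unmasked instances with $K=2$, approximation within $\alpha\ge1$ is NP-hard whenever $\alpha\ln(16\alpha)<\ln(1+\lfloor\gamma\rfloor/2)$.*

*Proof:* See Appendix F.

Both bounds in Theorem 5 are $(1+o(1))s/\ln s$. Combining the theorems gives the thresholds.

**Corollary 1.** *If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then*
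$$\alpha_2(\gamma)=2+\max\{1,\ln(1+\gamma)\}\ \text{ for all }\gamma>0,\qquad\alpha_1(\gamma)\sim\frac{\ln\gamma}{\ln\ln\gamma}\ \text{ as }\gamma\to\infty.$$
*Moreover, $\alpha_2(\gamma)/\alpha_1(\gamma)\sim\ln\ln\gamma$, with or without masks.*

Table I evaluates the bounds at several SNRs.

**Table I: Worst-Case Factors**

| Peak SNR | 0 dB | 10 dB | 20 dB | 30 dB |
|---|---|---|---|---|
| Stage II, exact threshold | 3 | 4.40 | 6.62 | 8.91 |
| Stage I, lower bound | 2 | 2.55 | 3.60 | 4.55 |

**Remark 2.** The lower bounds also apply to learned policies of polynomial size, however long they are trained, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. They are worst-case statements and do not conflict with good performance on particular scenarios. The advantage of Algorithm 2 over Algorithm 1 is asymptotic.

## V. Conclusion

We determined the approximation threshold of multi-service latency control at every SNR, and that of model-exchange latency control to leading order at high SNR. A convex program with channel inversion is optimal for Stage II, while matching with power back-off gains a factor $\ln\ln\gamma$ in Stage I. The exact finite-SNR thresholds remain open for general Stage I, for Stage II without budgets, and for unmasked Stage II with $\gamma>e-1$.

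## Appendix

We use three published results.

**Fact 1** [10]. Suppose options are divided into groups, and each option is a vector with entries in $[0,1]$ and $\ell_1$-norm at most $\Delta\ge2$. Suppose each group has a probability distribution such that the expected sum of the chosen vectors is at most $R\ge1$ in every coordinate. Then one can choose one option per group, in expected polynomial time, so that the sum is $O(R+\log\Delta)$ in every coordinate.

**Fact 2** [11]. For every $k\ge2$, the following two cases are NP-hard to distinguish for a $k^2$-uniform hypergraph on $n$ vertices.

- YES: some $k$-coloring gives every hyperedge at least $k-1$ vertices of each color.
- NO: every set of at least $n/k$ vertices contains a hyperedge.

**Fact 3** (Label Cover [12], [14], [15]). An instance is a biregular bipartite graph with a projection $\pi_{vw}:[R]\to[R']$ on each edge $(v,w)$. A labeling satisfies the edge if $\pi_{vw}$ maps the label of the left vertex $v$ to that of $w$. For every $\eta>0$, it is NP-hard to distinguish satisfiable instances (YES) from those in which at most an $\eta$ fraction of edges can be satisfied (NO). The degrees, $R$, and $R'$ depend only on $\eta$.

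In all reductions, $B=1$. Unless stated otherwise, $c=\infty$ and $D=0$. We *confine* a service to a set of links by setting $c=0$ on all other links.

### A. Proofs of Lemmas 1 and 2

By (3), $\rho^{\rm UL}_{i,b,q}U_{i,q}\le L_{i,q}u_{i,b,q}$. Summing over $b$ gives $L_{i,q}\ge T^{\rm UL}_{i,q}$, and the DL is identical. Under proportional splitting, the two terms in (3) are at most $T^{\rm UL}_{i,q}$ and $T^{\rm DL}_{i,q}$. This proves Lemma 1.

For Lemma 2, let
$$\psi(x)=\frac{x}{-\ln(1-x)}=\int_0^1(1-x)^t\,dt,$$
which is concave and decreasing, with $\psi(0)=1$. The largest link share $\hat x$ at MBS $b$ satisfies $\hat x\le\gamma\theta_b$ and $\hat x\le\gamma/(1+\gamma)$. Hence
$$\sum_ir_{i,b}=\sum_i\frac{x_{i,b}}{\psi(x_{i,b})}\le\frac{1-\theta_b}{\psi(\hat x)}\le\frac{1-\hat x/\gamma}{\psi(\hat x)}.$$
The concave function $C\psi(x)-1+x/\gamma$ equals $C-1\ge0$ at $x=0$, and it equals $\frac{\gamma}{1+\gamma}(C/s-1)\ge0$ at $x=\frac{\gamma}{1+\gamma}$. It is therefore nonnegative at $\hat x$. ∎

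### B. Proof of Theorem 1

Let $r^*$ and $L^*$ be the rates and latencies of an optimal allocation. Since $r\le y$, the vector $r^*$ satisfies (1). By Lemmas 1 and 2, $(r^*,L^*)$ satisfies (4). The program is thus a relaxation.

Setting $y=z$ obeys (1) and gives
$$r_{i,b}\ge x_{i,b}=\frac{z_{i,b}}{1+\sum_jz_{j,b}}\ge\frac{z_{i,b}}{1+C}.$$
Each $u$ is concave and nondecreasing with $u(0)=0$, so $T^{\rm UL}(r)\le(1+C)T^{\rm UL}(z)$. Lemma 1 now gives $L_{i,q}\le(1+C)t_{i,q}+t_{i,q}$. The last term is absent for UL-only traffic.

The program is convex. Replacing each $u$ and the map $v\mapsto1/v$ by piecewise-linear approximations of small relative error gives a polynomial-size linear relaxation. This accounts for $\varepsilon$. ∎

### C. Proof of Theorem 2

*Step 1: The system (5)–(6) is feasible for every $L\ge L^*$, where $L^*$ is the optimum.*

The optimal path speeds satisfy $\sum_bu^*_{i,b}\ge a_i$ and $u^*_{i,b}\le\min\{r^*_{i,b},c_{i,b}\}$. Call a link *fast* if $u^*_{i,b}\ge\ell^2$. A fast link has share above $1/2$ and $y^*_{i,b}\ge e^{\ell^2}-1\ge s$, so it is eligible.

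If the other links of vehicle $i$ carry at least $a_i/\ell$, set $\lambda_i=1$ and obtain $z_i$ by scaling down their speeds. Otherwise, $i$ has at least $N_i$ fast links, since each carries at most $s$. In that case set $\lambda_i=0$, and set $\phi_{i,b}=1$ on $N_i$ of them. All remaining variables are zero.

The per-vehicle constraints follow from (1) and (2). At each MBS, at most one link has share above $1/2$, and all others have $r\le2x$. Thus $\sum_i\phi_{i,b}\le1$ and $\sum_iz_{i,b}\le\ell^2+2\le2\ell^2$.

Start the grid at the lower bound $\max_iU_i/(Ks)$ on $L^*$. The algorithm then finds a feasible $L\le(1+1/\ell)L^*$ in polynomially many steps.

*Step 2: Forming slots.*

For $\lambda_i>0$, call $\hat z_i=z_i/\lambda_i$ the *plan* of vehicle $i$. It satisfies (1), has total $a_i/\ell$, and has entries at most $\min\{\ell^2,c_{i,b}\}$. Declare all vehicles with $\lambda_i\ge1/\ell$ light. Their plans sum to at most $2\ell^3$ at each MBS.

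For every other vehicle, sort its eligible links by decreasing cost $s/g_{i,b}\le1$. Pour the masses $\phi_{i,b}$, in this order, into slots of capacity 1.

- If $N_i\ge\ell$, discard an incomplete last slot. At least $(1-2/\ell)N_i$ slots remain.
- If $N_i<\ell$, there are exactly $N_i$ slots. The last has deficit $\mu_i=\lambda_iN_i<1$.

Any choice of one link from each slot of a vehicle costs at most 2. Indeed, the first link costs at most 1, and each later link costs at most the average cost of the preceding full slot. These averages sum to at most 1 by (5).

*Step 3: Clustering.*

The slots are fractionally matched to MBSs. Shift mass alternately around cycles until the support is a forest, preserving all vertex totals. Root each tree at a slot. At each MBS, delete all child edges except one of largest mass. Every deleted edge has mass at most $1/2$. In each resulting component, every MBS has degree at most 2, and only the top slot can have lost an edge.

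If a component contains an MBS of degree 1, re-root it there and match every slot to its parent.

Otherwise, the component has $t$ slots and $t-1$ MBSs for some $t$. Call it a *cluster*. Its slots originally had total mass at most $t-1+1/2$, so their deficits sum to at least $1/2$. Re-rooting at any one slot matches all the other slots to their parents.

*Step 4: Choosing the unmatched slots.*

In each cluster, give the slots probabilities proportional to their deficits. The last slot of vehicle $i$ then has probability at most $2\mu_i\le2\ell\lambda_i$. Attach the vector $\hat z_i/\ell^2$ to each slot of positive deficit. Its entries are at most 1, and its $\ell_1$-norm is $a_i/\ell^3\le s$, because $a_i\le2sN_i<2s\ell$. By (6), the expected sum is at most $4\ell$ at each MBS.

Fact 1 selects one slot per cluster with sum $O(\ell)$ at each MBS. Declare the owners of these slots light and release their other slots. All remaining vehicles are heavy, and all their retained slots are matched to distinct MBSs. The plans of all light vehicles sum to $O(\ell^3)\le\ell^4$ at each MBS.

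*Step 5: Rates.*

The powers in Algorithm 2 obey (1), since a heavy vehicle spends at most $2/\ell^7$ of its budget. Each MBS receives at most one heavy signal, and the light signals total at most 1.

A light link has
$$r_{i,b}\ge\frac{\hat z_{i,b}/\ell^4}{2+s/\ell^7}\ge\frac{\ell^3\hat z_{i,b}}{2s}.$$
Since $c_{i,b}\ge\hat z_{i,b}$, its path speed is at least half this bound. A light vehicle therefore has total speed at least $a_i\ell^2/(4s)\ge a_i\ell/s$.

A heavy link has $r_{i,b}\ge\ln(1+s/(2\ell^7))\ge\ell-7\ln\ell-1$ and $c_{i,b}\ge\ell^2$. Its speed is at least $(1-O(\ln\ell/\ell))\ell$. A heavy vehicle has at least $(1-3/\ell)a_i/s$ such links.

In both cases, $T_i^{\rm UL}\le(1+O(\ln\ell/\ell))(s/\ell)L$. Since $T_i^{\rm DL}\le L^*$, Lemma 1 completes the proof. ∎

### D. Proof of Theorem 3

*Construction.* Take a hypergraph from Fact 2 with $k$ large. Its vertices are the MBSs, and every vehicle is linked to all of them.

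There are $k-1$ groups of $M$ *strong* vehicles, each with gain $ny^\circ$ and mask $\gamma$, where
$$(M,y^\circ)=\begin{cases}(1,\gamma),&\gamma>e-1,\\ (\lceil kn/\gamma\rceil,\ \gamma/n),&\gamma\le e-1.\end{cases}$$
The second case is unmasked. Let $r_1$ be the rate of each vehicle when one group alone transmits to an MBS at level $y^\circ$. In the first case $Mr_1=s$, and in the second $Mr_1\ge k/(k+1)$. Thus $Mr_1\ge(1-1/k)C$.

There is also one *weak* vehicle, with gain and mask $g_0=\min\{\gamma,1/k\}$. Put $r_0=\ln(1+g_0k/n)\ge(1-1/k)g_0k/n$.

Every hyperedge $e$ defines a service with budget 1 that is confined to $e$. Its DL speed is 1 on $e$ and 0 elsewhere, and its DL payload is $k^2-k$. Its UL payload is $(k-1)r_1$ for a strong vehicle and $(k-1)r_0$ for the weak vehicle.

*YES case.* Give the weak vehicle a smallest color class, on which it transmits at level $g_0k/n$. Give each strong group one of the other classes, on which it transmits at level $y^\circ$. This obeys (1).

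For service $e$, each vehicle splits its UL payload equally over $k-1$ vertices of its own color in $e$. It splits its DL payload equally over $k^2-k$ of the remaining vertices of $e$. Every path takes time at most 1.

*NO case.* Fix any allocation, and let $\Theta$ be the mean of $\theta_b$. We may assume $\Theta<1$, since otherwise nobody transmits. We use two observations.

First, suppose a nonnegative function on the MBSs has mean at most $\mu$. It is then at most $k\mu/(k-1)$ on at least $n/k$ MBSs, and hence on a whole hyperedge.

Second, suppose a vehicle with UL payload $U$ has rate at most $\bar r$ on every link in $e$. Averaging the $k^2$ path times in (3) gives
$$L_{i,e}\ge\frac{U}{k^2\bar r}+1-\frac1k. \tag{7}$$

By (2), some strong vehicle has mean share at most $(1-\Theta)/((k-1)M)$. On some hyperedge, all its shares, and therefore all its rates, are at most $(1+O(1/k))(1-\Theta)/(kM)$. By (7), one of its latencies is at least
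$$(1-O(1/k))\Big(\frac{C}{1-\Theta}+1\Big).$$

The weak vehicle, indexed by 0, has $\sum_by_{0,b}\le g_0$. The Cauchy–Schwarz inequality gives
$$\frac1n\sum_b\sqrt{x_{0,b}}=\frac1n\sum_b\sqrt{y_{0,b}\theta_b}\le\sqrt{g_0\Theta/n}.$$
On some hyperedge, all its rates are thus at most $(1+O(1/k))g_0\Theta/n$. By (7), one of its latencies is at least $(1-O(1/k))(1/\Theta+1)$.

Since $\max\{C/(1-\Theta),1/\Theta\}\ge1+C$, some latency is at least $(1-O(1/k))(2+C)$. Setting the DL payloads to zero removes the term $1-1/k$ from (7) and gives the UL-only claim. ∎

### E. Proof of Theorem 4

**Part (a).** Take a Label Cover instance and identify $[R]$ with $\mathbb Z_R$. Create an MBS $(v,a)$ for each left vertex $v$ and each $a\in\mathbb Z_R$. Create vehicles $j\in\mathbb Z_R$, linked to all MBSs, with mask $\gamma$ and gains so large that the power budgets never bind.

For a constant $m$, a service is a tuple consisting of a right vertex $w$, neighbors $v_1,\dots,v_m$ of $w$ (repetitions allowed), and a map $f:[R']\to[m]$. Let
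$$A=\{(v_p,a):p\in[m],\ f(\pi_{v_pw}(a))=p\}.$$
For vehicle $j$, this service has payload 1 and is confined to $\{(v,a+j):(v,a)\in A\}$.

Given a satisfying labeling $a(\cdot)$, vehicle $j$ transmits at level $\gamma$ to the MBSs $(v,a(v)+j)$. No MBS is shared. Each $A$ contains $(v_p,a(v_p))$ for $p=f(a(w))$, so every latency is at most $1/s$.

In the NO case, fix any allocation. Choose a vehicle $j$ and a service uniformly, and let $Z$ be the total rate available to that service. The mean latency is at least
$$\mathbb E[1/Z]=\int_0^\infty\mathbb E\,e^{-\tau Z}\,d\tau.$$
For fixed $\tau$, put each label $a$ into a list $\Lambda_v$ independently with probability $1-\exp(-\tau r_{j,(v,a+j)})$. Then $e^{-\tau Z}$ is the probability that $A$ contains no listed pair.

Let $\lambda(\tau)$ be the mean list size over $j$ and $v$. It equals the mean over MBSs $b$ of $\sum_j(1-e^{-\tau r_{j,b}})$. We have $1-(1-x)^\tau\le\max\{1,\tau\}x$ and $r/(1+r)\le1-e^{-r}=x$. Therefore,
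$$\lambda(\tau)\le\max\{1,\tau\},\qquad\int_0^\infty e^{-\tau}\lambda(\tau)\,d\tau\le1. \tag{8}$$

Fix $T\ge1$ and $\tau\le T$. Say that a *collision* occurs if two of the $m$ sets $\pi_{v_pw}(\Lambda_{v_p})$ intersect. For any $M$, some list among the $m$ has more than $M$ labels with probability at most $mT/M$.

For fixed lists, the probability that two given positions collide and both have lists of size at most $M$ is at most $M^2\eta$. Otherwise, label each left vertex randomly from its list, and label each right vertex by projecting a random listed label of a random neighbor. This would satisfy more than an $\eta$ fraction of edges in expectation.

Without a collision, the probability over $f$ that $A$ contains no listed pair is at least $(1-1/m)^{\sum_p|\Lambda_{v_p}|}$. Jensen's inequality gives
$$\mathbb E\,e^{-\tau Z}\ge(1-1/m)^{m\lambda(\tau)}-mT/M-m^2M^2\eta.$$
For any $\delta>0$, choosing $m$, then $M$, then $\eta$ makes this at least $e^{-\lambda(\tau)}-\delta/T$ for all $\tau\le T$. Finally, the tangent bound $e^{-\lambda}\ge e^{-\tau}(1+\tau-\lambda)$ and (8) yield
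$$\mathbb E[1/Z]\ge\int_0^Te^{-\tau}(1+\tau)\,d\tau-1-\delta=1-(2+T)e^{-T}-\delta.$$
The gap between the two cases is therefore arbitrarily close to $s$.

**Part (b).** Fix an integer $t\ge1$, and take Label Cover with $\eta<t^{-3}$. Give each left vertex $t\,2^{2^R}+1$ vehicles, called its *twins*. All gains are $\gamma$.

Create an MBS for every choice of distinct vehicles $i_0,\dots,i_t$ and sets $S_0,\dots,S_t\subseteq[R]$ of either of two kinds:

1. The vehicles are twins of one vertex, and the sets are pairwise disjoint.
2. The vehicles belong to neighbors of one right vertex $w$, and the projections of the sets to $w$ are pairwise disjoint.

Link this MBS to each $i_p$ and *tag* that link with $S_p$. A vehicle has a service of payload 1 confined to each set of at most $t+2$ of its links whose tags cover $[R]$. Its number of links is at most a constant $K_t$ that does not depend on $\gamma$.

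In the YES case, each vehicle transmits at level $\gamma/K_t$ on the links whose tags contain its label. No MBS is shared, so all latencies are at most $1/\ln(1+\gamma/K_t)$. Take this value as the budget.

Conversely, suppose all latencies are below $t/(t+2)$. Let $\mathcal F_i$ be the family of sets $S$ such that every link of $i$ whose tag contains $S$ has share above $1/(t+1)$. A link with share at most $1/(t+1)$ has rate at most $1/t$. Hence every cover of $[R]$ by at most $t+2$ sets includes a member of $\mathcal F_i$.

For each left vertex $v$, some $t+1$ twins have the same family $\mathcal F_v$. Shares at an MBS sum to less than 1. The MBSs of the first kind therefore show that $\mathcal F_v$ contains neither $\emptyset$ nor $t+1$ pairwise disjoint sets.

Take a maximal collection of pairwise disjoint minimal members of $\mathcal F_v$. It has at most $t$ sets. Remove one element from each, and let $T_v$ be the set of removed elements. The reduced sets are not members, by minimality. The complement of the union of the original sets is not a member, by maximality. Together with $T_v$, these sets cover $[R]$, so $T_v\in\mathcal F_v$.

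By the MBSs of the second kind, no right vertex $w$ has $t+1$ neighbors with pairwise disjoint sets $\pi_{vw}(T_v)$. The union of a maximal disjoint collection thus has at most $t^2$ labels and meets all of these sets. Labeling $w$ randomly from this union, and $v$ randomly from $T_v$, satisfies each edge with probability at least $t^{-3}>\eta$.

The gap is therefore at least $\frac{t}{t+2}\ln(1+\gamma/K_t)$. Let $\gamma\to\infty$ and then $t\to\infty$.

**Part (c).** Start from gap 3SAT with five occurrences per variable [12]. Replace the occurrences of each variable by copies joined in a cycle of implications. Each variable now occurs three times and with both signs. For an absolute $\beta>0$, it remains NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\beta$ fraction of clauses.

Create a vehicle for each clause and each variable. Create an MBS for each occurrence, linked with gain $\gamma$ to its clause and its variable. Every vehicle has two services of payload 1. A clause vehicle may use all its links for both. If a variable has occurrence $b_1$ of one sign and $b_2,b_3$ of the other, confine its services to $\{b_1,b_2\}$ and $\{b_1,b_3\}$.

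Given a satisfying assignment, each variable uses its false occurrences and each clause uses one true occurrence. All latencies are then at most $1/\ln(1+\gamma/2)$.

Conversely, say that a vehicle *owns* an MBS if its share there exceeds $1/2$. Other links have rate at most $\ln2$, so a service with latency below $1/(3\ln2)$ has an owned link. Call the remaining services *slow*. A variable with no slow service owns all its occurrences of one sign, and we assign it so that these are false. A clause is then satisfied unless it or one of its variables has a slow service.

Each slow service affects at most three clauses. In the NO case, a constant fraction of all services is therefore slow, and the mean latency is $\Omega(1)$. ∎

### F. Proof of Theorem 5

**Part (a).** Use Fact 2, put $\delta=1/k$, and let $E$ be the number of hyperedges. The MBSs are the vertices. Each hyperedge has a weak vehicle linked to its vertices, with gain and mask $g_0=\min\{\gamma,\delta/E\}$ and payload $g_0/(1+\delta)$.

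In the YES case, each weak vehicle transmits at full power to a vertex of a fixed smallest color class. All of them have latency at most 1, and at least $(1-\delta)n$ MBSs remain free.

In the NO case, suppose all latencies are at most $\alpha$, and put $\alpha'=(1+\delta)^2\alpha$. A weak link has $r\le(1+\delta)y\theta_b$. Every hyperedge thus contains an MBS with $\theta_b\ge1/\alpha'$, and so all but at most $\delta n$ MBSs satisfy this bound.

We complete the instance in either of two ways. In both, the added vehicles are linked to all MBSs.

- Add one vehicle with gain $n\gamma$, mask $\gamma$, and payload $(1-\delta)ns$. In the YES case it has latency at most 1 on the free MBSs. In the NO case, $r\le\min\{-\ln\theta_b,s\}$ gives $(1-\delta)s/\alpha\le\ln\alpha'+\delta s$.
- Add $M=\lceil n/(\delta g_1)\rceil$ unmasked vehicles with gain $g_1=\min\{\gamma,\delta\}$ and payload $(1-\delta)n/((1+\delta)M)$. In the YES case they have latency at most 1 when transmitting at level $g_1/n$ on the free MBSs. In the NO case, their total rate at $b$ is at most $(1+\delta)(1-\theta_b)$. This gives $(1-\delta)/\alpha'\le1-1/\alpha'+\delta$.

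For small $\delta$, the first inequality excludes any fixed $\alpha<\alpha_0$, and the second excludes any fixed $\alpha<2$.

**Part (b).** Let $k=\lfloor\gamma\rfloor\ge2$, $H=\ln(1+k/2)$, and $\xi=2e^{-H/\alpha}$. The hypothesis says that $\xi<1/(8\alpha)$. Take Label Cover with $\eta<k^{-2}$.

*Construction.* For every vertex on either side, build a rooted tree whose nodes carry sets of labels. The root carries all labels. A node with set $S$ is a leaf if $|S|<k$. Otherwise, it has $k$ children, carrying $S\setminus\{a\}$ for $k$ distinct labels $a\in S$. Each tree has constant size.

Each node $\nu$ has three MBSs, $\nu^+$, $\nu^-$, and $\nu^0$. There are three types of vehicles.

- Each non-root node $\nu$ has two *strong* vehicles, linked to $\{\nu^+,\nu^0\}$ and $\{\nu^-,\nu^0\}$. A root has one, linked only to $\nu^+$. All have gain $k$ and payload $H$.
- Each child $\nu'$ of $\nu$ has a *tree* vehicle with gain 1 to $\nu^+$, gain $1/k$ to $\nu'^-$, and payload $1/(k+2)$.
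- For each Label Cover edge, consider all pairs of leaves $\nu,\nu'$ of its two trees whose sets contain no satisfying pair of labels. Each such pair has an *edge* vehicle, linked to $\nu^+$ and $\nu'^+$, with gain $g$ and payload $g/2$. Here $1/g$ is the total number of edge vehicles.

*YES case.* Call a node *true* if its set contains the satisfying label. Every vehicle uses one link at full power.

- The strong vehicles occupy $\nu^+$ if $\nu$ is true and $\nu^-$ if it is false. At a non-root node, they also occupy $\nu^0$.
- The tree vehicle of $\nu'$ uses $\nu'^-$ if $\nu'$ is true, and $\nu^+$ otherwise.
- An edge vehicle uses a false leaf, which must exist.

A true node has at most one false child. Its MBS $\nu^+$ thus has at most one tree vehicle, whose share is $1/(k+2)$, and the strong vehicle there has rate at least $H$. All other strong vehicles are alone. Every other tree vehicle has share $1/(k+1)$, and every edge vehicle has share at least $g/2$. All latencies are at most 1.

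*NO case.* Suppose all latencies are at most $\alpha$. Call an MBS *loud* if a strong vehicle has share at least $1-\xi$ there. At a loud MBS, the noise share and all other link shares total at most $\xi$, and those links have $r\le2x$.

At a non-root node, one strong vehicle has rate at most $\ln2$ at $\nu^0$. Its other link has rate at least $H/\alpha-\ln2=-\ln\xi$. Hence $\nu^+$ or $\nu^-$ is loud. At a root, $\nu^+$ is loud.

Let $\nu$ be an inner node with $\nu^+$ loud. If $\nu'^-$ were loud for all $k$ children, their tree vehicles would have total rate at most
$$2\xi+k\cdot\frac{2\xi}{k}=4\xi<\frac1{2\alpha}\le\frac{k}{(k+2)\alpha},$$
which is less than they need. Some child therefore has $\nu'^+$ loud. Descending from the root, we find in every tree a leaf $\nu$ with $\nu^+$ loud.

An edge vehicle between two such leaves would have total rate at most $2g\xi<g/(2\alpha)$, so none exists. For every Label Cover edge, the two selected leaves thus contain a satisfying pair of labels. Choosing labels uniformly from the selected leaves satisfies each edge with probability at least $k^{-2}>\eta$, a contradiction. ∎
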